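# Optimal $K$-Norm Noise in Linear Time, and Exact $K$-Norm Noise for Every Permutation-Invariant Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The $K$-norm mechanism for pure differential privacy is most accurate when it uses the norm induced by the statistic being released, but that noise can be expensive to generate. Joseph and Yu gave exact samplers with running time $\tilde O(d^2)$ for three $d$-dimensional statistics: sum, count, and vote.

This paper improves their result in two ways. First, we sample all three mechanisms exactly in expected time $O(d)$, preprocessing included, which is optimal. Second, we give an exact sampler for every permutation-invariant norm. In expectation it evaluates the norm $\tilde O(d^{3/2})$ times and performs $\tilde O(d^2)$ other operations. This yields total time $\tilde O(d^2)$ for arbitrarily weighted sums and counts and for every positional voting rule.

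## 1 Introduction

The $K$-norm mechanism of Hardt and Talwar [11] releases a statistic $T(X)\in\mathbb R^d$ after adding noise with density proportional to $e^{-\varepsilon\|x\|}$. Awan and Slavković [2] showed that the best unit ball for this norm is the convex hull of the changes that one record can make to $T$. To use this optimal mechanism, one must be able to sample its noise. Exact samplers are especially useful, because a small error in total variation can destroy pure privacy.

Joseph and Yu [13] constructed exact samplers for three statistics, with running times $O(d^2)$, $O(d^2\log d)$, and $O(d^2\log d)$. Their appendix sharpens the second bound to $O(d^2)$. Each sampler decomposes a particular polytope into pieces of known volume. We know of no faster samplers for these three mechanisms in the literature. We show that quadratic time is unnecessary for these statistics, and that efficient exact sampling does not depend on their special combinatorics.

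### 1.1 Contributions

In each problem below, $T$ adds up the records in the database. The first three problems are those of [13].

**Problem 1.1 (Sum).** A record is a vector in $[-1,1]^d$ with at most $k$ nonzero entries, where $1\le k\le d$.

**Problem 1.2 (Count).** A record is a vector in $[0,1]^d$ with at most $k$ nonzero entries.

**Problem 1.3 (Vote).** A record assigns the scores $0,1,\dots,d-1$ to $d$ candidates in some order.

**Problem 1.4 (Symmetric).** Records come from any compact set that spans $\mathbb R^d$ and is closed under permuting coordinates. We access the induced norm by evaluating it.

Our first result determines the complexity of the first three problems, since writing the output already takes $d$ steps.

**Theorem 1.5 (Informal).** For Sum, Count, and Vote, optimal $K$-norm noise can be sampled exactly in expected time $O(d)$, uniformly in $k$. For Vote, the bound holds in the worst case.

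The Sum and Count samplers use rejection and need $O(1)$ trials on average. In contrast, rejection from an $\ell_p$ ball can need exponentially many [13]. Our second result uses only the symmetry that the three problems share.

**Theorem 1.6 (Informal).** For Symmetric, optimal $K$-norm noise can be sampled exactly using, in expectation, $\tilde O(d^{3/2})$ norm evaluations and $\tilde O(d^2)$ other operations. For the versions of Sum, Count, and Vote with an arbitrary weight vector, the total expected time is $\tilde O(d^2)$.

The weighted problems include contribution bounds that decay with rank, truncated ballots, and harmonic scores. Theorem 1.6 needs no warm start and no rounding of the unit ball. It is an asymptotic result: its logarithmic factors are large, and with exponentially small probability it runs an exponentially long correction step.

### 1.2 Related Work

Exact samplers are known for $\ell_p$ balls [3], and Joseph, Ribero, and Yu [12] gave one for partially ordered counts. For general convex bodies in near-isotropic position, recent samplers use $\tilde O(d^2)$ membership queries from a warm start [17] and about $d^{5/2}$ from a cold start [15]. For explicit polytopes, Gu, Shi, Tian, and Yang [10] use a number of iterations nearly linear in the number of constraints. These general methods sample approximately.

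Our Sum sampler is an instance of the probabilistic divide-and-conquer method of Arratia and DeSalvo [1], who also split off binary digits. DeSalvo [6] applied that method to hypersimplices and, with a further rejection step, to permutohedra. Devroye [7] sampled certain integer variables conditioned on their sum in expected linear time. Our Count sampler keeps the orthant decomposition of [13] but avoids computing its volumes.

Our Vote sampler is a cycle lemma argument. The underlying geometry is classical: the permutohedron tiles space as the Voronoi cell of the lattice $A_{d-1}^*$ [5]. This lattice has a linear-time nearest point algorithm [21], and Postnikov [24] proved a related cyclic volume identity.

For Symmetric, we use isoperimetric results of Klartag [14] and Milman [22] and the conductance method of Lovász and Simonovits [18]. The idea of making a finite Markov chain exact by a rare brute-force correction is due to Göbel, Liu, Manurangsi, and Pappik [8]. The new ingredient is an exact reduction from a permutation-invariant norm in dimension $d$ to a rapidly mixing problem in dimension $\tilde O(\sqrt d)$.

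## 2 Preliminaries

### 2.1 $K$-Norm Mechanism

Neighboring databases differ by adding or removing one record. If records come from a set $R$, the optimal norm has unit ball $\operatorname{conv}(R\cup -R)$ [2]. We call a vector with density proportional to $e^{-\|x\|}$ the *noise* for this norm.

**Lemma 2.1 ([11]).** If $x$ is the noise, then releasing $T(X)+x/\varepsilon$ is $\varepsilon$-differentially private. Let $B\subset\mathbb R^n$ be a convex body containing $0$, with volume $|B|$ and gauge $\|\cdot\|_B$. If $z$ is uniform in $B$ and $r\sim\mathsf{Gamma}(n+1,1)$ is independent of $z$, then $rz$ has density $e^{-\|x\|_B}/(n!\,|B|)$.

As in [13], we count operations on real numbers. Arithmetic, comparisons, floors, uniform random draws, $\exp$, and $\log$ have unit cost. The expected $O(d)$ bounds do not rely on cheap transcendental functions. If exponential variables are generated by von Neumann's comparison method [23], those samplers call $\exp$ only $O(\sqrt d\log d)$ times in expectation.

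We sometimes accept with a probability that we can only approximate. To do this exactly, we draw a uniform variable and refine the approximation until the comparison is decided. Accuracy $2^{-i}$ is needed with probability $O(2^{-i})$.

### 2.2 Geometry

Let $\mathbf 1$ be the all-ones vector, and let $\mathbf 1_{[j]}$ indicate the first $j$ coordinates. For $1\le i,j<d$, define
$$\omega_j=\mathbf 1_{[j]}-\tfrac jd\mathbf 1,\qquad G_{ij}=\frac{\min(i,j)\,(d-\max(i,j))}{d}.$$
A nonincreasing vector with mean $c$ and *gaps* $g_j=x_j-x_{j+1}\ge0$ equals
$$x(c,g)=c\mathbf 1+\sum_{j=1}^{d-1}g_j\omega_j,$$
and its first $i$ entries sum to $ic+(Gg)_i$. This parametrization is linear. We can therefore sample a permutation-invariant density by sampling $(c,g)$ and shuffling $x(c,g)$.

The vector $H=Gv$ is the unique solution of $2H_i-H_{i-1}-H_{i+1}=v_i$ with $H_0=H_d=0$. Inequalities between vectors are entrywise.

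**Lemma 2.2 (Rado; see [20]).** For $g,g'\ge0$, the vector $x(c,g)$ is a convex combination of permutations of $x(c',g')$ if and only if $c=c'$ and $Gg\le Gg'$.

### 2.3 Log-Concave Densities

The *Cheeger constant* of a probability measure $\mu$ is the largest $h$ such that every Borel set $A$ has boundary measure at least $h\min(\mu(A),1-\mu(A))$. We use the following known results. All implied constants are independent of the dimension.

**Lemma 2.3.**

(a) [19, Section 5] A log-concave density on $\mathbb R$ with variance $\sigma^2$ is $\Omega(1/\sigma)$ at all points within $\sigma/9$ of its mean.

(b) [14, Theorem 1.1] Let a probability measure on $\mathbb R_+^n$ have density proportional to $e^{-\psi}$, where $\psi(z_1^2,\dots,z_n^2)$ is convex in $z\in\mathbb R^n_+$. Then every integrable, locally Lipschitz $f$ satisfies $\operatorname{Var}f\le4\sum_j\mathbb E[x_j^2(\partial_jf)^2]$.

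(c) [22, Theorems 1.5 and 5.5] A log-concave probability measure with Poincaré constant $O(1)$ has Cheeger constant $\Omega(1)$. Two log-concave probability measures at total variation distance at most $5/6$ have Cheeger constants within a constant factor of each other.

(d) [9, Section 4.3] Consider a $D$-Lipschitz convex function on an $n$-dimensional box with sides in $[1,D]$. Its minimum can be found to within $\eta$, deterministically, using $\operatorname{poly}(n,\log(D/\eta))$ evaluations and operations.

## 3 Sum

Let $A_n=\{u\in[0,1]^n:\sum_iu_i\le k\}$. The Sum ball consists of the points of $A_d$ with arbitrary signs [13]. We treat all $n\le d$ at once because Count will need them.

For $\theta>0$, let $U_1,\dots,U_n$ be independent with density $e^{-\theta u}/\gamma(\theta)$ on $[0,1]$, where $\gamma(\theta)=(1-e^{-\theta})/\theta$. Let $E$ be an independent standard exponential. Write $\mu_n(\theta)$ and $\sigma_n^2(\theta)$ for the mean and variance of $\sum_iU_i+E/\theta$. Let $h$ be the largest of $\frac12,\frac14,\dots$ with $\theta h\le1$, and set
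$$\Gamma_n=\frac5{1+\theta h\lfloor\sqrt n\rfloor},\qquad Z_n=\Gamma_n\,\gamma(\theta)^n e^{\theta k}.$$

**Lemma 3.1.** In total time $O(d)$, we can compute for every $1\le n\le d$ a value $\theta=\theta_n$ with $|\mu_n(\theta)-k|\le\sigma_n(\theta)/9$, together with the corresponding $Z_n$.

Plain rejection from the tilted variables can still need about $\sqrt n$ trials, because their sum must land in a narrow window. We avoid this by withholding one binary digit of each coordinate and choosing those digits last.

**Algorithm 1 (Trial for $A_n$).**

1. Draw $U_1,\dots,U_n$ as fractional parts of exponential variables with rate $\theta=\theta_n$.
2. Set the binary digit of place value $h$ in $U_i$ to zero, and call the result $r_i$. Let $R=\sum_ir_i$.
3. With $p=1/(1+e^{\theta h})$, compute for $0\le j\le n$
$$a_j=\binom njp^j(1-p)^{n-j}\,e^{-\theta(k-R-hj)}\,\mathbb 1[R+hj\le k].$$
4. Choose $j$ with probability $a_j/\Gamma_n$, and fail with the remaining probability.
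5. Add $h$ to a uniformly random set of $j$ coordinates of $r$, and return the result.

**Lemma 3.2.** Algorithm 1 is well defined and takes time $O(n)$. Its output has sub-probability density $\mathbb 1_{A_n}/Z_n$, and $|A_n|/Z_n=\Omega(1)$.

We repeat the trial for $A_d$ until it succeeds, attach random signs, and apply Lemma 2.1. This gives the following result.

**Theorem 3.3.** Optimal Sum noise can be sampled exactly in expected time $O(d)$.

## 4 Count

The Count ball is $\operatorname{conv}(A_d\cup-A_d)$ [13]. Write $x=x_+-x_-$ for the decomposition of $x$ into positive and negative parts.

**Lemma 4.1.** The Count norm is $\|x_+\|_{A_d}+\|x_-\|_{A_d}$. Its noise has exactly $j$ positive coordinates with probability proportional to $|A_j||A_{d-j}|$, where $|A_0|=1$. Given their positions, the positive and negative parts are independent, with densities proportional to $e^{-\|\cdot\|_{A_j}}$ and $e^{-\|\cdot\|_{A_{d-j}}}$.

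We do not need the volumes $|A_j|$. We can use the overestimates $Z_j$ instead, because the failure probability of Algorithm 1 cancels their error exactly.

**Algorithm 2 (Count sampler).** Set $Z_0=1$, and let the trial for $A_0$ always succeed.

1. Choose $j\in\{0,\dots,d\}$ with probability proportional to $Z_jZ_{d-j}$.
2. Run one trial for $A_j$ and one for $A_{d-j}$, obtaining $u$ and $v$. If either fails, return to step 1.
3. Draw $r\sim\mathsf{Gamma}(j+1,1)$ and $r'\sim\mathsf{Gamma}(d-j+1,1)$. Shuffle $(ru,-r'v)$ and return it.

**Theorem 4.2.** Algorithm 2 samples optimal Count noise exactly in expected time $O(d)$.

## 5 Vote

Let $\Pi$ be the convex hull of the permutations of $(0,\dots,d-1)$. Since $-\Pi=\Pi-(d-1)\mathbf 1$, the Vote ball is a cylinder over $\Pi$. By Lemma 2.2, its sorted points are the vectors $x(c,g)$ with $|c|\le(d-1)/2$ and
$$g\in Q=\{g\ge0:Gg\le G\mathbf 1\}.$$
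To sample $Q$, we cut a circle into random arcs. Exactly one rotation of these arcs gives a point of $Q$.

**Algorithm 3 (Vote ball sampler).** Indices are taken modulo $d$.

1. Draw standard exponentials $E_0,\dots,E_{d-1}$, and set $a_j=dE_j/\sum_iE_i$.
2. Find the periodic sequence with $h_0=0$ and $h_{j-1}-2h_j+h_{j+1}=a_j-1$.
3. Let $r$ minimize $h_r$, and set $g_j=a_{r+j}$ for $1\le j<d$.
4. Draw $c$ uniformly with $|c|\le(d-1)/2$. Shuffle $x(c,g)$ and return it.

**Theorem 5.1.** Algorithm 3 returns a uniform point of the Vote ball. Optimal Vote noise can be sampled exactly in worst-case time $O(d)$.

## 6 Symmetric

Call a vector *short* if it has $\tilde O(\sqrt d)$ distinct entries and is stored as a sorted list of values and multiplicities.

**Theorem 6.1.** Let $\|\cdot\|$ be any permutation-invariant norm on $\mathbb R^d$. Its noise can be sampled exactly using, in expectation, $\tilde O(d^{3/2})$ evaluations of the norm at short vectors, $\operatorname{polylog}(d)$ evaluations at other vectors, and $\tilde O(d^2)$ further operations. The implied constants do not depend on the norm.

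For the weighted problems, fix a nonzero vector $w$ with $w_1\ge\dots\ge w_d\ge0$.

- In *weighted Sum*, the $i$th largest absolute entry of a record is at most $w_i$.
- *Weighted Count* also requires records to be nonnegative.
- In *weighted Vote*, $w$ is not constant and records are its permutations.

**Corollary 6.2.** For every such $w$, optimal noise for weighted Sum, Count, and Vote can be sampled exactly in expected time $\tilde O(d^2)$.

The rest of this section states the lemmas behind Theorem 6.1. We take $d$ larger than an absolute constant and write $L=\ln d$. Bounded $d$ is handled in Section 10.1.

### 6.1 Reduction to Gaps

Rescaling the line through $\mathbf 1$ and its orthogonal complement separately preserves permutation invariance. We may therefore assume $\|\mathbf 1\|=\|\omega_1\|=1$ and undo the rescaling at the end.

We replace the mean $c$ with an extra gap $g_0$. For $g=(g_0,\dots,g_{d-1})\in\mathbb R_+^d$, define
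$$\varphi_g(c)=\|x(c,(g_1,\dots,g_{d-1}))\|,\qquad F(g)=\min_c\max\{\varphi_g(c),\varphi_g(c+g_0)\}.$$
Extend $G$ by $G_{00}=1$ and $G_{0j}=G_{j0}=0$ for $j>0$.

**Lemma 6.3.** The function $F$ is convex and positively homogeneous, and $Gg\le Gg'$ implies $F(g)\le F(g')$. Moreover,
$$\|g\|_\infty/(2d)\le F(g)\le d\|g\|_1.$$
A sample with density proportional to $e^{-F}$ yields the noise for $\|\cdot\|$ after $O(d)$ operations and $O(\log d)$ evaluations in expectation.

Partition $\{0,\dots,d-1\}$ into $q=O(L)$ intervals, called *scales*. One scale is $\{0\}$. Every other scale $I$ has size $s_I$ equal to a power of two, with $s_I\le\min(j,d-j)$ for all $j\in I$. To obtain these, take intervals of sizes $1,2,4,\dots$ inward from both ends, and split the remainder of each half according to its binary expansion. Let $g_I$ be $g$ with all entries outside $I$ set to zero.

The function $F$ can be very steep along small scales. We soften it by allowing each scale to shrink at a price proportional to its size. With $C=1+q^2$, let
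$$V(g)=\min_{t\in\mathbb R_+^q}\Big\{F\Big(\sum_Ie^{-t_I}g_I\Big)+C\sum_Is_It_I\Big\}.$$

**Lemma 6.4.**

(a) We have $V\le F$. If $\delta_I\ge0$ and $Gg'_I\le e^{\delta_I}Gg_I$ for all $I$, then $V(g')\le V(g)+C\sum_Is_I\delta_I$.

(b) We have $\int e^{-V}\le6\int e^{-F}$.

(c) We can deterministically compute $V(g)$ to additive error $\eta$, and $F(g)$ to relative error $\eta$, with $\operatorname{polylog}(d/\eta)$ norm evaluations. The evaluated vectors have nonzero gaps only where $g$ does.

### 6.2 Reduction to $\tilde O(\sqrt d)$ Dimensions

Let $M$ be a power of two in $[\sqrt dL^5,2\sqrt dL^5]$. Cut each scale $I$ into $\min(s_I,M)$ equal intervals, called *blocks*. Let $\ell_b$ be the length of block $b$, and let $m$ be the number of blocks. Then $M\le m\le qM$ and $\ell_b\le d/M$.

For $y\in\mathbb R^m$, let $\hat g(y)$ place mass $e^{y_b}$ in block $b$, with half on its first index and half on its last. By Lemma 6.4(c), computing $V(\hat g(y))$ uses only short vectors. Define
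$$\nu(y)=\exp\Big(\sum_b\ell_by_b-V(\hat g(y))\Big),\qquad p_b(y)=\frac{s_I\,e^{y_b}}{\sum_{b'\subset I}e^{y_{b'}}}\quad\text{for }b\subset I.$$
Let $\bar\nu$ be $\nu$ normalized to a probability measure.

**Lemma 6.5.**

(a) The function $\log\nu$ is concave and $(C+1)d$-Lipschitz in $\ell_\infty$. Also $\nu(0)\ge e^{-d^2}$ and $\nu(y)\le e^{d^2-\|y\|_1}$.

(b) For each block $b\subset I$ and each $p\in[20\ell_b,s_I]$, there is an explicit vector $z^{b,p}$ such that
$$p_b(y)\ge p\quad\Longrightarrow\quad\nu(y)\le e^{-p/20}\,\nu(y+z^{b,p}).$$
In particular, $\bar\nu\{p_b\ge p\}\le e^{-p/20}$ for all $p\ge20\ell_b$.

(c) The measure $\bar\nu$ has Cheeger constant $\Omega(1)$ in the Euclidean norm $|y|=(\sum_b\ell_by_b^2)^{1/2}$.

These properties let a Metropolis chain reduce its error by a constant factor every $\tilde O(d)$ steps. After $\tilde O(dm)$ steps, the error is small enough to remove by brute force.

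**Lemma 6.6.** We can sample $\bar\nu$ exactly with $\tilde O(d^{3/2})$ evaluations at short vectors and $\tilde O(d^2)$ operations in expectation.

It remains to spread each block's mass over its indices. Doing so at random typically changes $V$ by $O(1)$, and Lemma 6.5(b) gives a rejection envelope for the atypical cases.

**Lemma 6.7.** We can sample the density proportional to $e^{-F}$ exactly using, in expectation, $O(1)$ samples from $\bar\nu$, $\tilde O(\sqrt d)$ evaluations at short vectors, $\operatorname{polylog}(d)$ other evaluations, and $\tilde O(d^{3/2})$ operations.

Lemmas 6.3, 6.6, and 6.7 together prove Theorem 6.1.

## 7 Proofs For Sum

**Proof of Lemma 3.1.** Direct calculation gives
$$\mu_n(\theta)=\frac{n+1}\theta-\frac n{e^\theta-1}\in\Big[\frac1\theta,\frac{n+1}\theta\Big],\qquad \mu_n'=-\sigma_n^2,\qquad \operatorname{Var}U_i\le\min\Big(\frac14,\frac1{\theta^2}\Big).$$
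Let $\delta=1/(20\lceil\sqrt{d+1}\rceil)$. Take $\theta_n$ to be the largest point of the grid $\{(1+\delta)^i/k:i\ge0\}$ at which $\mu_n\ge k$.

For $\theta\le\theta'\le2\theta$, the density of $U_i$ at parameter $\theta'$ is at most twice its density at parameter $\theta$. Hence $\sigma_n^2(\theta')\le2\sigma_n^2(\theta)$. At $\theta=\theta_n$, this gives
$$0\le\mu_n(\theta)-k\le\mu_n(\theta)-\mu_n((1+\delta)\theta)\le2\delta\theta\sigma_n^2(\theta)\le\sigma_n(\theta)/10,$$
where the last step uses $\theta\sigma_n\le\sqrt{n+1}$.

Since $\mu_n$ increases with $n$, the sequence $\theta_n$ is nondecreasing. It stays below $(d+1)/k$, so one sweep through $n$ and the first $O(\sqrt d\log d)$ grid points finds every $\theta_n$. At each new grid point, we compute $h$, $e^\theta$, $e^{\theta k}$, and the current power $\gamma(\theta)^n$ in time $O(\log d)$. Each increment of $n$ takes constant time. ∎

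**Proof of Lemma 3.2.** Write $U_i=r_i+hb_i$ with $b_i\in\{0,1\}$. The density $e^{-\theta r_i}e^{-\theta hb_i}/\gamma(\theta)$ factors. Thus $b_i$ is independent of $r_i$ and equals $1$ with probability $p\in[\frac1{1+e},\frac12]$.

By Fourier inversion, each binomial probability in step 3 is at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}|1-p+pe^{it}|^n\,dt\le\frac1{2\pi}\int_{\mathbb R}e^{-2np(1-p)t^2/\pi^2}dt\le\frac2{\sqrt n}.$$
Summing a geometric series and using $1-e^{-\theta h}\ge\theta h/2$ gives
$$\sum_ja_j\le\min\Big(1,\frac4{\theta h\sqrt n}\Big)\le\Gamma_n.$$
Step 4 is therefore valid. Each $a_j$ is computed from the previous one in constant time, so the trial takes time $O(n)$.

The output always lies in $A_n$. Its density at $u\in A_n$ is
$$\frac{e^{-\theta\sum_iu_i}}{\gamma(\theta)^n}\cdot\frac{e^{-\theta(k-\sum_iu_i)}}{\Gamma_n}=\frac1{Z_n}.$$

Finally, $\sum_iU_i+E/\theta$ has a log-concave density, and its value at $k$ is $\theta e^{-\theta k}|A_n|/\gamma(\theta)^n$. Lemmas 2.3(a) and 3.1 give $|A_n|/Z_n=\Omega(1/(\theta\sigma_n\Gamma_n))$. The choice of $h$ ensures $\operatorname{Var}U_i\le4h^2$. Hence $\theta\sigma_n\le1+2\theta h\sqrt n$, and $\theta\sigma_n\Gamma_n\le20$. ∎

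## 8 Proofs For Count

**Proof of Lemma 4.1.** The norm of $x$ is the least $\alpha+\beta$ such that $x=\alpha u-\beta v$ with $u,v\in A_d$ and $\alpha,\beta\ge0$. Any such representation has $x_+\le\alpha u$ and $x_-\le\beta v$. The set $A_d$ is closed under decreasing coordinates toward zero, so $\alpha\ge\|x_+\|_{A_d}$ and $\beta\ge\|x_-\|_{A_d}$. The representation $x=x_+-x_-$ attains both bounds.

The noise density therefore factors on each orthant. By Lemma 2.1, the orthants with $j$ positive coordinates have total unnormalized mass
$$\binom dj\,j!\,|A_j|\,(d-j)!\,|A_{d-j}|=d!\,|A_j||A_{d-j}|.\qquad∎$$

**Proof of Theorem 4.2.** One round chooses $j$ and succeeds with probability
$$\frac{Z_jZ_{d-j}}{\sum_iZ_iZ_{d-i}}\cdot\frac{|A_j|}{Z_j}\cdot\frac{|A_{d-j}|}{Z_{d-j}},$$
which is proportional to $|A_j||A_{d-j}|$. On this event, $u$ and $v$ are independent and uniform. Lemmas 2.1 and 4.1 give correctness. By Lemmas 3.1 and 3.2, preprocessing and each round take time $O(d)$, and each round succeeds with probability $\Omega(1)$. ∎

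## 9 Proofs For Vote

**Proof of Theorem 5.1.** To perform step 2, start from $h_0=h_1=0$, run the recurrence up to $h_d$, and subtract $(j/d)h_d$ from each $h_j$. The result is periodic and satisfies the equations at $j=1,\dots,d-1$. The equation at $j=0$ follows because both sides sum to zero around the cycle. This step and all the others take time $O(d)$.

For a fixed $r$, let $g^{(r)}=(a_{r+1},\dots,a_{r+d-1})$. This vector is uniform in the simplex $\Delta=\{g\ge0:\sum_jg_j\le d\}$. By the characterization of $G$ in Section 2.2,
$$h_{r+j}-h_r=\big(G(\mathbf 1-g^{(r)})\big)_j.$$
Thus $r$ minimizes $h$ exactly when $g^{(r)}\in Q$. The same identity shows that ties have probability zero.

Next, $Q\subset\Delta$. Indeed, for $g\in Q$ the vector $H=G(\mathbf 1-g)$ is nonnegative, and $\sum_j(1-g_j)=H_1+H_{d-1}\ge0$.

Summing over the $d$ values of $r$ shows that step 3 produces the density $d\,\mathbb 1_Q/|\Delta|$, which is uniform on $Q$. Step 4 then gives a uniform point of the ball, and Lemma 2.1 gives the noise. ∎

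## 10 Proofs For Symmetric

### 10.1 Proofs For the Reduction to Gaps

**Proof of Lemma 6.3.** The function $F$ is a partial minimum of a jointly convex, positively homogeneous function, so it has both properties. We have $F(g)\le r$ exactly when the interval $\{c:\varphi_g(c)\le r\}$ is nonempty and has length at least $g_0$. Together with Lemma 2.2, this proves monotonicity.

The vector $\omega_j$ is a sum of $j$ permutations of $\omega_1$. Averaging $\omega_j$ over the permutations that fix the first coordinate gives $\frac{d-j}{d-1}\omega_1$. Hence $1/d\le\|\omega_j\|\le d$, and choosing $c=0$ gives the upper bound on $F$.

Averaging over all permutations gives $\varphi_g(c)\ge|c|$, so $F(g)\ge g_0/2$. The triangle inequality then gives $2\varphi_g(c)\ge\varphi_g(0)$, and $\varphi_g(0)\ge g_j\|\omega_j\|$ for $j\ge1$ by Lemma 2.2. This proves the lower bound.

Fix $g_1,\dots,g_{d-1}$. The functions $g_0\mapsto F(g)$ and $c\mapsto\varphi_g(c)$ have sublevel sets of equal length, so
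$$\int_0^\infty e^{-F(g)}dg_0=\int_{\mathbb R}e^{-\varphi_g(c)}dc.$$
The gaps $g_1,\dots,g_{d-1}$ therefore have the correct marginal. It remains to draw $c$ with density proportional to $e^{-\varphi_g}$ and shuffle.

The function $\varphi_g$ is convex, $1$-Lipschitz, and at least $|c|$. Ternary search finds $c_0$ with $\varphi_g(c_0)\le\min\varphi_g+1$. Bisection finds $c_-<c_0<c_+$ with $\varphi_g(c_\pm)-\varphi_g(c_0)\in[1,2]$. On the corresponding side of $c_0$, we have
$$\varphi_g(c)\ge\varphi_g(c_0)-2+\frac{|c-c_0|}{|c_\pm-c_0|}.$$
Rejection from this two-sided exponential envelope succeeds with probability at least $e^{-4}$. The searches use $O(\log(2+\varphi_g(0)))$ evaluations. This is $O(\log d)$ in expectation, since $\varphi_g(0)\le2F(g)$ and homogeneity gives $\mathbb EF(g)=d$. ∎

When $d$ is bounded, the two bounds on $F$ show that rejection from $e^{-\|g\|_1/(2d^2)}$ samples $e^{-F}$ in $O(1)$ expected trials.

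**Proof of Lemma 6.4.** For (a), take $t=0$ to get $V\le F$. If $t$ is optimal for $g$, use $t+\delta$ for $g'$.

For (b), let $t$ be optimal for $g$. Set $n_I=\lfloor qs_It_I\rfloor$, and round $t_I$ up to $t_I(n)=(n_I+1)/(qs_I)$. Since $F$ is nondecreasing in every coordinate,
$$e^{-V(g)}\le\sum_{n\in\mathbb Z_{\ge0}^q}\exp\Big(-\frac Cq\sum_In_I-F\Big(\sum_Ie^{-t_I(n)}g_I\Big)\Big).\tag{1}$$
When we integrate a term, rescaling contributes the factor $\exp(\sum_Is_It_I(n))=\exp(1+\sum_In_I/q)$. The ratio of the two integrals is therefore at most $e(1-e^{-q})^{-q}<6$.

For (c), increase all coordinates of $t$ at unit speed. By homogeneity, the objective changes at rate $Cd-F(\sum_Ie^{-t_I}g_I)$. At the optimum this rate is nonnegative, so Lemma 6.3 gives
$$e^{-t_I}g_j\le2Cd^2\qquad\text{for all }j\in I.\tag{2}$$
Let $t^0\ge0$ be the least vector satisfying (2), and let $D=2Cd^4$. At $t^0$, the $F$ term is at most $D$. Hence the optimum has $t_I^0\le t_I\le t_I^0+D$, and the minimizing $c$ in the definition of $F$ has $|c|\le D$.

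The expression $\max\{\varphi_g(c),\varphi_g(c+g_0)\}$ is convex in $(c,g)$ and nondecreasing in $g$. The objective is thus jointly convex in $(c,t)$. It is also $\operatorname{poly}(d)$-Lipschitz on this $(q+1)$-dimensional box, so Lemma 2.3(d) applies. To compute $F$, scale to $\|g\|_\infty=1$ and search over $c$ alone. ∎

### 10.2 Proofs For the Reduced Density

For a scale $I$ of size $s$, let $G_i^I=\max_{j\in I}G_{ij}$. We ignore rows $i$ for which this is zero. For $i,j\ge1$, the ratio $G_{ij}/j$ is nonincreasing in $j$, and $G_{ij}/(d-j)$ is nondecreasing. Since $j\ge s$ and $d-j\ge s$ on $I$, it follows that
$$\tfrac12G_i^I\le G_{ij}\le G_i^I,\qquad|G_{i,j+1}-G_{ij}|\le G_i^I/s\tag{3}$$
whenever the column indices lie in $I$. For $I=\{0\}$ this is immediate.

**Proof of Lemma 6.5.** (a) The function $F$ is convex and nondecreasing, so the objective defining $V(\hat g(y))$ is jointly convex in $(y,t)$. This proves concavity. Lemma 6.4(a) gives the Lipschitz bound, and $V(\hat g(0))\le dm\le d^2$ gives the bound on $\nu(0)$.

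By (2), the optimal $t$ satisfies $t_I\ge\max(y_b,0)-\ln(4Cd^2)$ for all $b\subset I$. Therefore
$$\log\nu(y)\le\sum_b\ell_b\big(y_b-C\max(y_b,0)\big)+Cd\ln(4Cd^2)\le d^2-\|y\|_1.$$

(b) Write $s=s_I$, $\ell=\ell_b$, $u=p/s$, and $S=\sum_{b'\subset I}e^{y_{b'}}$. Let $z^{b,p}$ equal $-\ln2$ at $b$, equal $\ln(1+u/4)$ at the other blocks of $I$, and vanish elsewhere.

Suppose $p_b(y)\ge p$. By (3), halving block $b$ lowers $(G\hat g)_i$ by at least $uSG_i^I/4$. Enlarging the other blocks raises it by at most the same amount. Thus the shift does not increase $V$. It increases $\sum_{b'}\ell_{b'}y_{b'}$ by
$$(s-\ell)\ln(1+u/4)-\ell\ln2\ge\frac s2\cdot\frac u5-\ell\ge\frac p{20}.$$
This proves the pointwise inequality. Integrating it gives the tail bound for $p\le s$, and the event is empty for $p>s$.

(c) Define $\nu_0$ as $\nu$ was defined, with $F$ in place of $V$. It is also log-concave. For $g\in\mathbb R_+^d$, let $y_b(g)=\ln\sum_{j\in b}g_j$, and consider the density proportional to $\exp(-F(\hat g(y(g))))$. Its potential is convex and nondecreasing in $g$, so Lemma 2.3(b) applies.

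Under this density, $y(g)$ has law $\bar\nu_0$. The proportions $\theta_j=g_je^{-y_b}$ within block $b$ are uniform on a simplex and independent of $y$. Since $\mathbb E\sum_{j\in b}\theta_j^2=2/(\ell_b+1)$, every test function $f$ of $y$ satisfies
$$\operatorname{Var}f\le4\sum_b\sum_{j\in b}\mathbb E\big[\theta_j^2(\partial_bf)^2\big]\le8\sum_b\frac{\mathbb E(\partial_bf)^2}{\ell_b}.$$
This is a Poincaré inequality for $\bar\nu_0$ in the norm $|\cdot|$.

Now set $g=\hat g(y)$ in (1), multiply by $e^{\sum_b\ell_by_b}$, and integrate. The same calculation as before gives $\int\nu\le6\int\nu_0$. Since $\nu\ge\nu_0$, we get $\bar\nu\ge\bar\nu_0/6$. Lemma 2.3(c) completes the proof. ∎

### 10.3 Proofs For the Reduced Sampler

We use a standard variant of Cheeger's inequality. For a Markov chain with stationary law $\pi$, let $\operatorname{flow}(A)$ be the stationary probability of a step from $A$ to its complement.

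**Claim 10.1.** Let $0<\zeta,\Phi<1$. Suppose a finite, lazy, reversible chain satisfies $\operatorname{flow}(A)\ge\Phi\pi(A)-\zeta$ whenever $\pi(A)\le1/2$. If its initial law is at most $\beta\pi$, then after $O(\Phi^{-2}\log(1/\zeta))$ steps its $\chi^2$ divergence from $\pi$ is at most $4\zeta\beta^2/\Phi$.

*Proof.* Let $f\in[0,\beta]$ be the current density relative to $\pi$, and let $f_0$ be $f$ minus a median. Let $\mathcal E$ be the Dirichlet form. Apply the hypothesis to the level sets of the squared positive and negative parts of $f_0$, and then use Cauchy–Schwarz. This gives
$$\Phi\,\mathbb Ef_0^2-2\zeta\beta^2\le\sqrt{2\,\mathcal E(f,f)\,\mathbb Ef_0^2}.$$
As long as $\operatorname{Var}f\ge4\zeta\beta^2/\Phi$, it follows that $\mathcal E(f,f)\ge\Phi^2\operatorname{Var}f/8$. Each lazy step lowers the variance by at least $\mathcal E(f,f)$, and the initial variance is at most $\beta^2$. ∎

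**Proof of Lemma 6.6.**

*Step 1: The chain.* Tile the box $B=[-d^3,d^3)^m$ by cubes of side $\eta=d^{-3}$, and identify each cell with its lowest corner. There are $N=(2d^6)^m$ cells. By Lemmas 6.4(c) and 6.5(a), we can deterministically compute a weight $\tilde\nu(y)$ satisfying $\nu\le\tilde\nu(y)\le2\nu$ throughout the cell of $y$. Let $\pi$ be proportional to these weights.

Lemma 6.5(a) also gives $\int\nu\ge\eta^me^{-d^2}/2$, and hence
$$\bar\nu\{\|y\|_\infty>d^3/3\}\le e^{-d^3/7}.\tag{4}$$
In particular, $\pi$ and $\bar\nu$ agree within a factor of $3$ on every cell.

Let $\sigma=1/(ML^7)$. We run the lazy Metropolis chain for $\pi$ with proposal $y+\xi$. The coordinates $\xi_b\in\eta\mathbb Z$ are independent, with probabilities proportional to $e^{-\sqrt{\ell_b}|\xi_b|/\sigma}$. Proposals outside $B$ are rejected. A step uses $\operatorname{polylog}(d)$ evaluations at short vectors and $\tilde O(m)$ operations.

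Set $\Lambda=2000\ln N=O(ML^2)$. Call a grid point *good* if $\|y\|_\infty\le d^3/2$ and $p_b(y)\le\Lambda$ for every $b$. Each $p_b$ varies by less than a factor of $2$ on a cell, and $\Lambda/2\ge20\ell_b$. Lemma 6.5(b) and (4) therefore give
$$\pi(\text{not good})\le3\big(me^{-\Lambda/40}+e^{-d^3/7}\big)\le N^{-45}.$$

*Step 2: Acceptance at good points.* With probability $1-o(1)$, all coordinates satisfy $|\xi_b|\le3\sigma L/\sqrt{\ell_b}$. Conditioning on this event leaves them independent and symmetric. On this event, $y+\xi\in B$ and $|\sum_b\ell_b\xi_b|\le3\sigma L\sqrt{dm}$. Hoeffding's inequality improves the latter bound to $3\sigma L^2\sqrt d=o(1)$ with probability $1-o(1)$.

Fix a scale $I$ of size $s$ and block length $\ell$. Let $a_{ib}$ be the fraction of $(G\hat g_I(y))_i$ contributed by block $b$. Then $\sum_ba_{ib}=1$, and (3) gives $a_{ib}\le2p_b/s$. Thus $\sum_ba_{ib}^2\le2\Lambda/s$.

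The proposal multiplies $(G\hat g_I)_i$ by $\sum_ba_{ib}e^{\xi_b}$. Use $e^{\xi_b}\le1+\xi_b+\xi_b^2$, Hoeffding's inequality, and a union bound. With probability $1-o(1)$, for all $I$ and $i$,
$$s\ln\sum_ba_{ib}e^{\xi_b}\le3\sigma L^2\sqrt{2\Lambda s/\ell}+9\sigma^2L^2s/\ell=O(\sigma ML^3),$$
because $s/\ell\le M$. By Lemma 6.4(a), $V$ increases by at most $O(Cq\sigma ML^3)=O(1/L)$.

Hence, outside an event of probability $o(1)$, we have $\nu(y+\xi)\ge\nu(y)/2$. The lazy chain then takes the proposed step with probability at least $1/8$.

*Step 3: Flow.* Consider grid points with $|y-y'|\le\sigma$. In coordinate $b$, the log-likelihood ratio of their proposals has absolute value at most $\epsilon_b=\sqrt{\ell_b}|y_b-y_b'|/\sigma$. The KL divergence in that coordinate is therefore at most $\epsilon_b^2/2$ [4]. By Pinsker's inequality, the two proposals are within total variation distance $1/2$.

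Fix $A$ with $\pi(A)\le1/2$. Suppose $y\in A$ and $y'\notin A$ are good and $|y-y'|\le\sigma$. By Step 2, their probabilities of crossing the cut sum to at least $1/16-o(1)>1/20$.

Let $A_1\subset A$ and $A_2\subset A^c$ consist of the good points whose crossing probability is below $1/40$. Let $A_3$ contain all other grid points. The cells of $A_1$ and $A_2$ are at distance at least $\sigma/2$ from each other.

If $\pi(A_1)\le\pi(A)/2$ or $\pi(A_2)\le\pi(A^c)/2$, then $\pi(A_3)\ge\pi(A)/2$. Otherwise, Lemma 6.5(c) and (4) give $\pi(A_3)\ge\Omega(\sigma)\pi(A)-N^{-45}$. In both cases, reversibility gives
$$\operatorname{flow}(A)\ge\tfrac1{80}\big(\pi(A_3)-N^{-45}\big)\ge\Omega(\sigma)\,\pi(A)-N^{-45}.$$

*Step 4: A starting point.* We minimize $W=-\log\nu$ over $B$ to within $1$ by the ellipsoid method. Cuts come from random finite differences, as in [16]. We verify each cut, so the answer is always correct.

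Given a center $y\in B$, choose $y'$ uniformly within $\ell_\infty$ distance $d^{-4}$ of $y$. In each coordinate, compute the forward and backward difference quotients of $W$ at $y'$, using step $d^{-12}$ and evaluation error $d^{-20}$. Every subgradient at $y'$ lies coordinatewise between the exact quotients.

In any one coordinate, the integral of the difference between the two quotients telescopes. Its expectation is thus at most $(C+1)d\cdot d^{-8}$. We repeat until the computed differences sum to at most $d^{-5}$, which takes $O(1)$ expected attempts. The vector $a$ of forward quotients then satisfies
$$W(z)\ge W(y)+\langle a,z-y\rangle-o(1)\qquad\text{for all }z\in B.$$
Cutting with $a$ discards only points with $W(z)\ge W(y)-o(1)$. If $a=0$, we stop. Centers outside $B$ are cut by a facet of $B$.

The points within $1/2$ of the minimum contain a cube of side $1/\operatorname{poly}(d)$. After $O(m^2L)$ iterations, some such point has been discarded, so the best center seen is within $1$ of the minimum. Its cell $y^0$ has $\pi(y^0)=\Omega(1/N)$. The expected cost is $\tilde O(m^3)$ evaluations and $\tilde O(m^4)$ operations.

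*Step 5: Exactness.* Outside $B$, Lemma 6.5(a) gives
$$\nu(y)\le\tau(y):=\exp\big(d^2-d^3/2-\|y\|_1/2\big).$$
Add one state $\infty$. Let $\pi^*$ be the probability distribution proportional to $\eta^m\tilde\nu(y)$ on cells and to $\int_{\mathbb R^m}\tau$ at $\infty$.

Run the chain from $y^0$ for $n=O(\sigma^{-2}\ln N)=\tilde O(d^{3/2})$ steps. Let $Y$ be its final state and $\pi_n$ the law of $Y$ given $y^0$. Apply Claim 10.1 with $\zeta=N^{-45}$ and $\beta=O(N)$. Since $\pi^*(\infty)\le e^{-d^3/3}$, the law $\pi_n$ is within total variation distance $N^{-20}$ of $\pi^*$.

Following the idea of [8], draw a uniform $U\in[0,1]$ and keep $Y$ if $U\le\pi^*(Y)/\pi_n(Y)$. Otherwise, replace $Y$ by a draw proportional to $\max(\pi^*-\pi_n,0)$. The result has law exactly $\pi^*$.

This test rarely needs to be computed. If $\tilde\nu(Y)\ge N^{-5}\tilde\nu(y^0)$, then $\pi^*(Y)=\Omega(N^{-6})$, so the ratio in the test is at least $1-N^{-13}$. If also $U\le1-N^{-13}$, we keep $Y$ immediately. These two conditions fail with total probability at most $N^{-4}+N^{-20}+N^{-13}$. When they fail, we compute $\pi^*$ and $\pi_n$ from the explicit transition matrix, at cost $N^2\operatorname{poly}(d)$. The expected extra cost is $o(1)$.

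If the resulting state $Y$ is a cell, draw $y$ uniformly in it and accept with probability $\nu(y)/\tilde\nu(Y)$. If it is $\infty$, draw $y$ proportionally to $\tau$ and accept with probability $\mathbb 1[y\notin B]\,\nu(y)/\tau(y)$. On rejection, restart the chain. Each attempt succeeds with probability at least $1/3$, and an accepted point has law $\bar\nu$. Since $m=\tilde O(\sqrt d)$, the stated costs follow. ∎

### 10.4 Proofs For Restoring the Gaps

**Proof of Lemma 6.7.**

*Step 1: Coordinates within blocks.* For each block $b$, take $\ell_b-1$ independent uniforms $U_{b,a}\in[0,1]$. Let $(\theta_j)_{j\in b}$ be the lengths, from left to right, of the intervals into which they cut $[0,1]$. Set $g_j=e^{y_b}\theta_j$.

If $(y,U)$ has density proportional to $e^{\sum_b\ell_by_b-F(g)}$, then $g$ has density proportional to $e^{-F}$. The same change of variables applies with $V$ in place of $F$. The centroid $\sum_{j\in b}j\theta_j$ exceeds the midpoint of block $b$ by
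$$\zeta_b=\sum_a\big(\tfrac12-U_{b,a}\big).$$

Write $\hat g=\hat g(y)$ and $p_*=\max_bp_b(y)$. On scales of size at most $M$, the vectors $g$ and $\hat g$ agree. Consider a scale $I$ of size $s>M$, with block length $\ell=s/M$, and a row $i$.

On each block, $j\mapsto G_{ij}$ equals its chord plus a nonnegative excess. The excess vanishes unless $i$ is interior to that block. By (3), the chord has slope at most $G_i^I/s$ in absolute value, and the excess is at most $\ell G_i^I/s$. Consequently,
$$\frac{(Gg_I)_i}{(G\hat g_I)_i}=1+\frac{X_{I,i}+\rho_{I,i}}s,\qquad X_{I,i}=\sum_{b\subset I}\alpha_{ib}\zeta_b,\qquad 0\le\rho_{I,i}\le\frac{2p_*}M.$$
Here $\alpha_{ib}$ is the chord slope times $se^{y_b}/(G\hat g_I)_i$, so $|\alpha_{ib}|\le2p_b/s$.

The displayed ratio is at least $1/2$ by (3), and $\ln(1/r)\le2(1-r)$ for $r\in[1/2,1]$. Let $X_*=\max_{I,i}|X_{I,i}|$. Applying Lemma 6.4(a) in both directions gives
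$$V(\hat g)-2CqX_*\le V(g)\le V(\hat g)+Cq\,(X_*+2p_*/M).\tag{5}$$

*Step 2: An envelope in $U$.* Set $\lambda=2Cq(1+2L)=O(L^4)$ and $p_0=M/\lambda^2$. Our choice of $M$ ensures $p_0\ge20d/M\ge20\ell_b$ for every $b$. Define
$$H(y,U)=e+d^{-2}\sum_{I,i}\big(e^{\lambda X_{I,i}}+e^{-\lambda X_{I,i}}\big).$$
If $2CqX_*>1$, then $e^{\lambda X_*}\ge d^2e^{2CqX_*}$. Together with (5) and $V\le F$, this shows that in all cases
$$e^{V(\hat g)-F(g)}\le e^{2CqX_*}\le H(y,U).\tag{6}$$

We have $\sum_b\ell\alpha_{ib}^2\le4p_*/M$, so Hoeffding's lemma gives
$$\mathbb E_Ue^{\pm\lambda X_{I,i}}\le e^{p_*/(2p_0)}.\tag{7}$$
There are at most $2qd\le d^2$ exponentials in $H$. Thus $h(y):=\mathbb E_UH(y,U)$ is at most $e+e^{p_*/(2p_0)}$.

Each term of $H$ factors over the variables $U_{b,a}$. For fixed $y$, the density $H/h$ is therefore an explicit mixture of products of exponentially tilted uniforms. We can compute $h$, sample this mixture, and evaluate $H$ in time $\tilde O(dm)$.

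*Step 3: An envelope in $y$.* If $p_*<p_0$, then $h\le5$. Otherwise, $p_*\in[p,2p)$ for some $p\in\{p_0,2p_0,4p_0,\dots\}$, and $h\le2e^{p/p_0}\le2e^{p/40}$. Applying Lemma 6.5(b) to a block attaining $p_*$ gives
$$\nu(y)h(y)\le\nu'(y):=5\nu(y)+\sum_{b,p}2e^{-p/40}\,\nu(y+z^{b,p}).\tag{8}$$
The sum runs over all blocks $b$ and those $p\in\{p_0,2p_0,\dots\}$ that do not exceed the size of the scale containing $b$.

The right side of (8) combines $O(mL)$ translates of $\nu$, with known coefficients summing to at most $6$. We sample it by choosing a term with probability proportional to its coefficient and translating one draw from $\bar\nu$.

*Step 4: Rejection.* One attempt proceeds as follows.

1. Draw $y$ proportionally to $\nu'$, and continue with probability $\nu(y)h(y)/\nu'(y)$.
2. Draw $U$ with density $H(y,U)/h(y)$.
3. Accept $g$ with probability $e^{V(\hat g)-F(g)}/H(y,U)$.

These probabilities are valid by (6) and (8). The accepted pair has sub-probability density $e^{\sum_b\ell_by_b-F(g)}/\int\nu'$, so the output has the required law.

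To bound the success probability, take $y\sim\bar\nu$ and an independent uniform $U$. By Lemma 6.5(b), $p_*<p_0$ with probability $1-o(1)$. For such $y$, inequality (7) gives
$$\mathbb P_U[X_*>1/(Cq)]\le d^2e^{1/2}e^{-\lambda/(Cq)}\le d^{-2}.$$
By (5), $V(g)\le V(\hat g)+2$ with probability $1-o(1)$. Lemma 6.4(b) now yields
$$\iint e^{\sum_b\ell_by_b-F(g)}\,dU\,dy\ge\frac16\iint e^{\sum_b\ell_by_b-V(g)}\,dU\,dy=\Omega\Big(\int\nu\Big).$$
Since $\int\nu'\le6\int\nu$, each attempt succeeds with probability $\Omega(1)$.

The first test needs $\tilde O(m)$ evaluations at short vectors. The last test needs $F(g)$. To approximate its acceptance probability within $\eta$, relative error $\Omega(\eta/(1+V(\hat g)+\ln(1/\eta)))$ in $F(g)$ suffices, because that probability is below $\eta$ once $F(g)>V(\hat g)+\ln(1/\eta)$. By Lemma 6.5(a), $V(\hat g)$ has expectation $\operatorname{poly}(d)$. Lemma 6.4(c) therefore bounds the expected number of these evaluations by $\operatorname{polylog}(d)$. ∎

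### 10.5 Proofs For the Weighted Problems

**Proof of Corollary 6.2.** By Theorem 6.1, it suffices to evaluate each norm in time $\tilde O(r)$ on a vector with $r$ distinct entries, after $O(d)$ preprocessing. Let $S_i(x)$ be the sum of the $i$ largest entries of $x$, and precompute $W_i=S_i(w)$.

By the weak majorization form of Rado's theorem [20], the weighted Sum norm is $\max_iS_i(|x|)/W_i$, where $|x|$ is taken entrywise. The convex hull of the weighted Count records is the nonnegative part of this unit ball. As in Lemma 4.1, the weighted Count norm is therefore the sum of the weighted Sum norms of $x_+$ and $x_-$.

For weighted Vote, let $\Pi_w$ be the convex hull of the permutations of $w$. Set $\overline W_i=S_i(-w)=W_{d-i}-W_d$ and $\gamma=\sum_ix_i/W_d$. The norm of $x$ is the least $\alpha+\beta$ such that $\alpha,\beta\ge0$ and $x\in\alpha\Pi_w+\beta\Pi_{-w}$.

Comparing support functions shows that this Minkowski sum is the permutohedron whose sorted partial sums are $\alpha W_i+\beta\overline W_i$. By Lemma 2.2, it contains $x$ exactly when $\alpha-\beta=\gamma$ and $S_i(x)\le\alpha W_i+\beta\overline W_i$ for all $i$. Hence
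$$\|x\|=\max\Big\{|\gamma|,\ \max_{0<i<d}\frac{2S_i(x)-\gamma(W_i-\overline W_i)}{W_i+\overline W_i}\Big\}.$$
The denominators are positive because $w$ is not constant.

In all three cases, the constraints compare partial sums with a concave function of $i$. The partial sums are affine along each run of equal entries, so it suffices to check the endpoints of the runs. This takes time $\tilde O(r)$. ∎
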